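\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\epsagn}{\varepsilon_{\mathrm{agn}}}

\title{A Short Proof of the Rate Separation for Agnostic Direct Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
More, Das, and Gupta~\cite{MDG26} found two classes with agnostic learning rate $n^{-1/2}$ whose $r$-fold direct sums have the different rates $n^{-1/2}$ and $\min\{1,\sqrt{r/n}\}$. We give a short, self-contained proof of their theorem for all $n$ and $r$. One binomial estimate gives both upper bounds. Both lower bounds come from drawing examples out of a table of fair signs, whose unseen entries no learner can predict. The proof needs no hypothesis testing and no distance or divergence between distributions.
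\end{abstract}

\section{Introduction}

Given a concept class $C\subseteq\Y^{\X}$, the direct sum $C^r$ consists of all maps
\[
  (x_1,\ldots,x_r)\longmapsto\bigl(c_1(x_1),\ldots,c_r(x_r)\bigr),
  \qquad c_1,\ldots,c_r\in C.
\]
The problem of relating the agnostic learning curves of $C$ and $C^r$ is due to Hanneke, Moran, and Waknine~\cite{HMW24}. More, Das, and Gupta~\cite{MDG26} showed that classes with equal rates can have direct sums with unequal rates. Their theorem consists of four inequalities, each with its own argument. These use a variance calculation, the learning bound for finite classes, Le Cam's method, and Assouad's lemma combined with Pinsker's inequality and a relative entropy calculation.

We derive all four inequalities from two short lemmas, proved in full with no tools beyond the inequalities of Jensen and H\"older. The main saving is in the lower bounds. One could obtain them by quoting the lower bound for classes of given Natarajan dimension~\cite{Nat89}, \cite[Chapter~29]{SB14}. That only moves the work to the binary lower bound, whose usual proofs analyze how well two biased coins can be told apart; see \cite[Chapter~14]{DGL96}, \cite[Chapter~28]{SB14}, and~\cite{KP19}. Our argument skips this testing problem and compares the sizes of two sums of fair signs.

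The ingredients have precedents. Sampling from a randomly labelled finite set is the no-free-lunch argument~\cite[Chapter~5]{SB14}. The idea of using it to bound excess risk below by a difference of two Rademacher averages is one we recall from the lecture notes of Rakhlin and Sridharan~\cite{RS14}, and Lemma~\ref{lem:lower} adapts that idea. Gollakota, Klivans, and Kothari~\cite{GKK22} use a related construction for testable learning, and Dewasurendra~\cite[Appendix~G.1]{Dew26} applies Khintchine's inequality to randomly labelled copies of shattered points in the transductive model. Lemma~\ref{lem:upper} modifies the exponential-moment proof of the maximal inequality~\cite[Section~2.5]{BLM13}. Finer dimension-free bounds for binomial maxima are given by Cohen and Kontorovich~\cite{CK23}. The two classes, and the inputs and labels used to bound their rates from below, are those of~\cite{MDG26}. Our contribution is the simpler proof.

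\section{Preliminaries}\label{sec:preliminaries}

Our notation is that of~\cite{MDG26}. Domains and label sets are finite, classes are nonempty, and logarithms are natural. For a distribution $D$ on $\X\times\Y$, a function $h:\X\to\Y$, and a class $H\subseteq\Y^{\X}$, put
\[
  L_D(h)=\Prb_{(x,y)\sim D}\bigl(h(x)\neq y\bigr),
  \qquad
  L_D(H)=\min_{h\in H}L_D(h),
\]
and
\[
  \epsagn(n\mid H)
  =\inf_A\sup_D\Bigl(\E_{S\sim D^n}\bigl[L_D(A(S))\bigr]-L_D(H)\Bigr).
\]
Here $A$ ranges over all maps from samples to functions $\X\to\Y$, so improper rules are allowed. For a direct sum, a prediction is correct only if all its coordinates are correct. Note that $\epsagn(n\mid H)\leq1$.

The first lemma counts the hypotheses that are correct on a single example. There may be far fewer of these than $|H|$.

\begin{lemma}[Upper bound]\label{lem:upper}
Suppose that for every $(x,y)$, at most $M$ functions $h\in H$ satisfy $h(x)=y$. Then, for all $n\geq1$,
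\[
  \epsagn(n\mid H)\leq 2\sqrt{\frac{\log(2M)}{n}}.
\]
\end{lemma}

\begin{proof}
Put $t=\sqrt{\log(2M)/n}$. We may assume $t\leq1$. Fix $D$ and let $p_h=1-L_D(h)$, so that $\sum_{h\in H}p_h\leq M$. Let $N_h$ be the number of sample points on which $h$ is correct, and let $Z_h=N_h-np_h$. The learner outputs a maximizer $\widehat h\in H$ of $N_h$. Since $\E N_{\widehat h}\geq n\max_h p_h$, its expected excess risk is at most $\E Z_{\widehat h}/n$.

Each $N_h$ is binomial. For $\lambda=\pm t$, the bounds $1+u\leq e^u$ and $e^\lambda-1-\lambda\leq t^2$, followed by convexity of $p\mapsto(2M)^p$, give
\[
  \E e^{\lambda Z_h}
  =e^{-\lambda np_h}\bigl(1+p_h(e^\lambda-1)\bigr)^n
  \leq e^{np_ht^2}
  =(2M)^{p_h}
  \leq 1+(2M-1)p_h.
\]
The function $\cosh-1$ is convex and nonnegative, so
\[
  \cosh\bigl(t\,\E Z_{\widehat h}\bigr)-1
  \leq\sum_{h\in H}\E\bigl[\cosh(tZ_h)-1\bigr]
  \leq(2M-1)M\leq 2M^2-1.
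\]
As $e^u\leq2\cosh u$, we get $\exp(t\,\E Z_{\widehat h})\leq4M^2=\exp(2nt^2)$. Thus $\E Z_{\widehat h}/n\leq2t$.
\end{proof}

For the second lemma, let $T$ be a sum of $m$ independent fair signs. Then $\E T^2=m$ and $\E T^4=3m^2-2m\leq3m^2$. H\"older's inequality in the form $(\E T^2)^3\leq(\E|T|)^2\,\E T^4$ gives the classical Khintchine bound
\begin{equation}\label{eq:signs}
  \E|T|\geq\sqrt{m/3}.
\end{equation}
Following Natarajan~\cite{Nat89}, we say that $H$ \emph{shatters} $x_1,\ldots,x_d$ if there are labels $y_j(+1)\neq y_j(-1)$ such that, for each $s\in\{-1,+1\}^d$, some $h\in H$ has $h(x_j)=y_j(s_j)$ for all $j$.

\begin{lemma}[Lower bound]\label{lem:lower}
If $H$ shatters $d\geq1$ points, then, for all $n\geq1$,
\[
  \epsagn(n\mid H)\geq\frac1{25}\min\left\{1,\sqrt{\frac dn}\right\}.
\]
\end{lemma}

\begin{proof}
Fix a learning rule $A$. Fill a table of $d$ rows and $m=\lceil12n/d\rceil$ columns with independent fair signs $\sigma_{jk}$, and let $T_j$ be the sum of row $j$. Cell $(j,k)$ carries the example $(x_j,y_j(\sigma_{jk}))$. Let $D_\sigma$ be the distribution of the example in a uniformly random cell. Draw $n$ cells uniformly with replacement, independently of $\sigma$, and let $S$ be their examples. Given $\sigma$, the sample $S$ has law $D_\sigma^n$.

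For a sign $s$, the prediction $y_j(s)$ is wrong on $(m-sT_j)/2$ cells of row $j$. A label other than $y_j(\pm1)$ is wrong on all $m$ cells. By shattering, some member of $H$ is wrong on only $(m-|T_j|)/2$ cells of each row $j$. Put $s_j=+1$ if $A(S)(x_j)=y_j(+1)$, and $s_j=-1$ otherwise. Then
\begin{equation}\label{eq:excess}
  L_{D_\sigma}(A(S))-L_{D_\sigma}(H)
  \geq\frac1{2dm}\sum_{j=1}^d\bigl(|T_j|-s_jT_j\bigr).
\end{equation}

Let $U_j$ be the sum of the signs in the drawn cells of row $j$, each cell counted once. The draws are independent of the signs, so $\E U_j^2$ is the expected number of these cells, which is at most $n/d\leq m/12$. Given the draws and the signs in the drawn cells, $s_j$ is determined and all other signs remain fair. Hence
\begin{equation}\label{eq:seen}
  \E[s_jT_j]=\E[s_jU_j]\leq\sqrt{\E U_j^2}\leq\tfrac12\sqrt{m/3}.
\end{equation}
By~\eqref{eq:signs} and~\eqref{eq:seen}, the right side of~\eqref{eq:excess} has mean at least $\sqrt{m/3}/(4m)=1/\sqrt{48m}$. So for some fixed table $\sigma$, the expected excess risk of $A$ under $D_\sigma$ is at least $1/\sqrt{48m}$. Finally, $m\leq13\max\{1,n/d\}$ and $48\cdot13<25^2$.
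\end{proof}

\section{Main result}\label{sec:main-result}

On $\X=\Y=\{0,1\}$, consider the classes
\[
  \F=\{x\mapsto0,\ x\mapsto1\},
  \qquad
  \G=\{x\mapsto0,\ x\mapsto x\}.
\]

\begin{theorem}[Rate separation; \cite{MDG26}]\label{thm:main}
For all $n,r\geq1$,
\begin{align}
  \frac1{25\sqrt n}
  &\leq\epsagn(n\mid\F^r)\leq\frac3{\sqrt n},
  \label{eq:F-rate}\\[0.3em]
  \frac1{25}\min\left\{1,\sqrt{\frac rn}\right\}
  &\leq\epsagn(n\mid\G^r)\leq3\min\left\{1,\sqrt{\frac rn}\right\}.
  \label{eq:G-rate}
\end{align}
In particular, $\F$ and $\G$ both have rate $n^{-1/2}$, while the ratio of the curves of $\G^r$ and $\F^r$ has order $\sqrt{\min\{r,n\}}$.
\end{theorem}

The last sentence is immediate from the displayed bounds. To prove those, we only need to find $M$ and $d$ for each direct sum.

\subsection{Direct sums of the two constants}

The class $\F^r$ is the set of constant maps $\{0,1\}^r\to\{0,1\}^r$. Exactly one of them is correct on any given example, so Lemma~\ref{lem:upper} applies with $M=1$ and gives the upper bound $2\sqrt{(\log2)/n}\leq3/\sqrt n$. Any single input is shattered, with labels $0^r$ and $1^r$, so Lemma~\ref{lem:lower} applies with $d=1$. This gives~\eqref{eq:F-rate}.

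\subsection{Direct sums of zero and the identity}

The class $\G^r$ consists of the $2^r$ maps $h_b(x)=(b_1x_1,\ldots,b_rx_r)$ with $b\in\{0,1\}^r$. Lemma~\ref{lem:upper} with $M=2^r$ bounds its curve by $2\sqrt{(r+1)(\log2)/n}\leq3\sqrt{r/n}$, and the curve is also at most $1$. On the standard basis vectors we have $h_b(e_j)=b_je_j$. Thus $e_1,\ldots,e_r$ are shattered, with labels $0^r$ and $e_j$ at $e_j$, and Lemma~\ref{lem:lower} applies with $d=r$. This gives~\eqref{eq:G-rate}, and Theorem~\ref{thm:main} follows.\qed

\section{Conclusion}

The proof traces the separation to one difference between the classes. The two functions in $\F$ agree nowhere, so each example is consistent with only one member of $\F^r$, however large $r$ is. The two functions in $\G$ agree at one input and differ at the other, which lets $\G^r$ shatter $r$ points. Lemma~\ref{lem:upper} turns the first property into a rate independent of $r$, and Lemma~\ref{lem:lower} turns the second into a loss of order $\sqrt{\min\{r,n\}}$.

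\end{document}
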